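# GUARD-ZONE LEARNING OF A CLASS OF KNOWN SYMMETRIC SHAPE: AUTOMATIC SELECTION OF A ZONE WITH DIMENSION-FREE BIAS

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Generalized Guard-zone Algorithm (GGA) learns a class mean recursively, ignoring samples outside an ellipsoid about the current estimate. We select this ellipsoid automatically and bound the resulting mean squared error (MSE). The class is an unknown translate of a known symmetric distribution on $\mathbb R^N$, which can be simulated and has finite dispersion matrix $\Sigma$. The $n$ training samples are independent. An unknown fraction $\varepsilon\le\varepsilon_0<1/2$ of them is mislabeled and comes from any distribution with finite second moments. Put $\sigma^2=\|\Sigma\|$, $r=\operatorname{tr}\Sigma/\sigma^2$ and $\ell=\lceil\log(nN)\rceil$. For $0<\delta<1$ and $n\ge Cr\ell^3$, where $C=C(\varepsilon_0,\delta)$, the MSE is at most

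$$(1+\delta)\frac{\operatorname{tr}\Sigma}{n}+C\sigma^2\Big(\varepsilon^2+\varepsilon\sqrt{r\ell^3/n}\Big)$$

plus $n^{-2}$ times the MSE of the sample mean. The method makes one pass and stores $O(N\ell^2)$ numbers. For normal classes the displayed quantity is minimax within a factor $O(\ell^{3/2})$, and within a constant factor once $\varepsilon^2\ge r\ell^3/n$.

GGA  Learning  Mislabeled samples  Automatic threshold  Robust estimation

## 1. INTRODUCTION

The GGA of Pathak and Pal [1] extends a threshold rule of Chien [2] for keeping doubtful samples out of a learning recursion. Pal (Pathak) and Pal [3] gave conditions under which its MSE is below that of the unrestricted recursion, the non-GGA. They also derived an approximate threshold under normality, and later studied the limit of the recursion under mislabeling [4]. The comparison in Ref. [3] does not quantify the gain. We show below that its acceptance probabilities, used with gains $1/n$, leave the whole asymptotic bias of the non-GGA in place.

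Mislabeling at rate $\varepsilon$ is a case of Huber's additive contamination [5]. For a normal class with identity dispersion, the minimax squared error has order $N/n+\varepsilon^2$ [6], and error $O(\varepsilon)$ is attainable in polynomial time [7]. The closest results to ours are two of Diakonikolas, Kane, Pensia and Pittas. Both require $\varepsilon$ to be small and known. (The notation $\tilde O$ hides logarithmic factors.)

- Their one-pass method [8] stores $\tilde O(N)$ numbers. It attains error $O(\varepsilon\sqrt{\log(1/\varepsilon)})$ from $\tilde O(N^2/\varepsilon^2)$ samples, and tolerates the stronger total-variation contamination. They ask for the optimal trade-off between samples and storage.
- Under additive contamination [9], they attain error $O(\varepsilon/c)$ in time $\tilde O(nN+\varepsilon^{-2-c})$, for $0<c<1$. This covers normal classes and certain symmetric sub-Gaussian ones. The one-pass version uses polynomially many samples and $\tilde O(N+\operatorname{poly}(1/\varepsilon))$ storage.

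For heavy-tailed classes, Novikov, Steurer and Tiegel [10] obtain error $O(\varepsilon\sqrt{\log(1/\varepsilon)})$ efficiently for symmetric product and elliptical laws, under stronger contamination. Peng, Prasadan and Neykov [11] obtain the normal dependence on $\varepsilon$ for known or symmetric noise, as a statement about minimax risk.

In the present work a GGA with an automatically selected zone attains error $O(\varepsilon\sigma)$ from $\tilde O(r/\varepsilon^2)$ samples, where $r\le N$. It uses one pass, $\tilde O(N)$ storage and $\tilde O(nN)$ operations. The class must have a known symmetric shape with finite dispersion, but no further tail condition is needed. Only an upper bound $\varepsilon_0<1/2$ on $\varepsilon$ is supplied. To our knowledge this combination is new even for normal classes, where it shows that under additive contamination there is no trade-off between samples and storage beyond logarithmic factors.

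## 2. THE GUARD-ZONE RECURSION

We write $\|\cdot\|$ for the Euclidean and operator norms. For a positive definite matrix $B$, let $\langle y,z\rangle_B=y^\top Bz$ and $|z|_B=\langle z,z\rangle_B^{1/2}$. The GGA for a mean is

$$\hat\mu_t=\hat\mu_{t-1}+\frac1t I_t(X_t-\hat\mu_{t-1}),\qquad I_t=\mathbf 1\{|X_t-\hat\mu_{t-1}|_B\le\lambda_t\}.\tag{1}$$

The non-GGA has every $I_t=1$ and is the sample mean.

Fix $\varepsilon_0<1/2$, $\delta\in(0,1)$ and the total number $n$ of samples. Put

$$h=\min\Big\{\frac{1-2\varepsilon_0}{8},\frac{\delta}{64}\Big\},\qquad \tau=\frac{h^4}{32},\qquad \ell=\lceil\log(nN)\rceil,\qquad k=\Big\lceil\frac{2^{16}\ell}{h^2}\Big\rceil .$$

The letter $C$ and the symbol $O(\cdot)$ denote constants that depend only on $\varepsilon_0$ and $\delta$. Our algorithm has three stages.

(i) The first $\lfloor hn\rfloor$ samples are reserved for selecting $B$, as described in Section 5. The rest are renumbered $X_1,\dots,X_{n_1}$.

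(ii) The initial estimate $\hat\mu_k$ is the first of $X_1,\dots,X_k$ that has more than $k/2$ of these points within $B$-distance $h/2$. If there is none, $\hat\mu_k=X_1$. This majority device is standard; see Ref. [12].

(iii) Recursion (1) is run for $k<t\le n_1$, with independent thresholds $\lambda_t$ uniform on $[(1-h)/4,\,1/4]$.

## 3. THE MODEL FOR MISLABELING

We follow Chittineni's model [13]. Let $\pi_j$ be the prior probability of class $j$, and let $\alpha_{1j}$ be the probability that a member of class $j$ receives label 1. Samples labeled 1 then have the law

$$(1-\varepsilon)P+\varepsilon Q,\qquad 1-\varepsilon=\alpha_{11}\pi_1\Big/\sum_j\alpha_{1j}\pi_j,$$

where $P$ is the law of class 1 and $Q$ is a mixture of the other classes. We assume the following.

(A1) The samples are independent and $\varepsilon\le\varepsilon_0$.

(A2) $P$ is the law of $\mu+Y$, with $\mu$ unknown. The law of $Y$ is known, can be simulated, equals that of $-Y$, and has finite dispersion matrix $\Sigma\ne0$.

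(A3) $M=E\|X-\mu\|^2$ is finite.

Nothing else is assumed about $Q$. Let $V$ have the law of $X-\mu$ under $Q$, and put $\Delta=EV$, $\sigma^2=\|\Sigma\|$ and $r=\operatorname{tr}\Sigma/\sigma^2$. We divide the data by $\sigma$, so that $\sigma=1$ in all constructions and proofs, and we put $R^2=r/\tau$. We assume throughout that $n\ge Cr\ell^3$ with $C$ sufficiently large.

Let $G$ be the law of the difference of two training samples, and $G_0$ that of the difference of two independent copies of $Y$. Then

$$G=(1-\bar\varepsilon)G_0+\nu,\qquad \bar\varepsilon=1-(1-\varepsilon)^2\le2\varepsilon .\tag{2}$$

Here $\nu$ is a non-negative measure of mass $\bar\varepsilon$. It dominates $\varepsilon(1-\varepsilon)$ times the law of $V-Y$, with $V$ and $Y$ independent. Also, $\int zz^\top dG_0\preceq2I$.

## 4. PERFORMANCE OF THE TWO ALGORITHMS

### Performance of the non-GGA

The sample mean of all $n$ samples has MSE

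$$D_n^*=\varepsilon^2\|\Delta\|^2+\frac{\operatorname{tr}\operatorname{Disp}(X)}{n}\ \ge\ \frac Mn .\tag{3}$$

With gains $1/t$, condition (P4) of Theorem 4.1 in Ref. [3] prescribes the acceptance probability $t^2(2t+1)/[(t+1)^2(2t-1)]$, which is at least $1-2/t$. So few rejections cannot remove the bias in (3).

**Proposition 4.1.** *Assume* (A1) *and* (A3). *Start* (1) *at $\hat\mu_1=X_1$, and use any zones for which $\Pr(I_t=0)\le2/t$. Then $\liminf_t E\|\hat\mu_t-\mu\|^2\ge\varepsilon^2\|\Delta\|^2$.*

*Proof.* If $\bar X_t$ is the sample mean, then

$$t(\bar X_t-\hat\mu_t)=\sum_{j=2}^t(1-I_j)(X_j-\hat\mu_{j-1}).$$

Each $\hat\mu_j$ lies in the convex hull of $X_1,\dots,X_j$, and $E\max_{i\le j}\|X_i\|^2=o(j)$. By the Cauchy–Schwarz inequality, the $j$th summand has expected norm $o(1)$. Hence $\hat\mu_t\to\mu+\varepsilon\Delta$ in probability, and Fatou's lemma applies. ∎

### Performance of the GGA

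Consider stages (ii) and (iii) for a fixed matrix $B$ satisfying

(P1) $B\succeq R^{-2}I$, $\ \|B\|\le2\tau$ and $\operatorname{tr}(B\Sigma)\le2\tau$;

(P2) $\big\|\int_{|z|_B\le1}zz^\top d\nu\big\|\le\Lambda$.

Write $e_t=\hat\mu_t-\mu$. Call a sample *central* if $|X-\mu|_B\le h/4$. Markov's inequality gives $\Pr(|Y|_B>h/4)\le h$, so a sample is central with probability at least

$$1-\varepsilon-h\ge\tfrac12+3h.$$

Let $\mathcal A$ be the event that more than half of $X_1,\dots,X_k$ are central. Let $t^*$ be the first $t\ge k$ with $|e_t|_B>\rho=(1-2h)/4$, and put $t^*=\infty$ if there is none. While $|e_{t-1}|_B\le\rho$, every central sample is accepted, and every accepted sample satisfies $|X_t-\mu|_B\le1/2$.

We need two lemmas, whose proofs are in the Appendix.

**Lemma 4.1.** *Under* (P1) *and* (P2), *let $0\le w\le1$ vanish outside $\{|z|_B\le1/2\}$. Then $\varepsilon\|E[Vw(V)]\|\le\beta$, where $\beta^2=8\varepsilon(\Lambda+\varepsilon)$.*

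**Lemma 4.2.** *Under* (P1), *$\Pr(\mathcal A^c)\le n^{-6}$ and $E[\|e_k\|^2;\mathcal A^c]\le kMn^{-6}$. On $\mathcal A$ we have $|e_k|_B\le3h/4$. Moreover, $\Pr(\mathcal A,\ t^*\le n_1)\le n^{-6}$.*

Condition on the past, with $e=e_{t-1}$ and $|e|_B\le\rho$. Put $\xi_t=I_t(X_t-\hat\mu_{t-1})$ and $\omega(x)=\Pr(\lambda_t\ge x)$. The conditional mean of $\xi_t$ is

$$b(e)=-pe+(1-\varepsilon)E[Y\omega(|Y-e|_B)]+\varepsilon E[V\omega(|V-e|_B)],\tag{4}$$

where $p\ge1-\varepsilon-h$ is the acceptance probability.

By symmetry, $E[Y\omega(|Y|_B)]=0$. The function $\omega$ is $(4/h)$-Lipschitz, and $E|u^\top Y|\le1$ for unit vectors $u$. The middle term of (4) therefore has norm at most

$$(4/h)|e|_B\le(4/h)\sqrt{2\tau}\,\|e\|=h\|e\|.$$

Lemma 4.1 bounds the last term. Consequently

$$e^\top b(e)\le-(1-\varepsilon-3h)\|e\|^2+\frac{\beta^2}{4h}.$$

Separating correct and mislabeled samples also gives $E\|\xi_t\|^2\le r+\|e\|^2+\varepsilon R^2$.

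Let $y_t=E[\|e_t\|^2;\ \mathcal A,\ t^*>t]$ and $q=2-2\varepsilon-7h\in[1+h,2]$. Since $1/t\le h$,

$$y_t\le\Big(1-\frac qt\Big)y_{t-1}+\frac{\beta^2}{2ht}+\frac{r+\varepsilon R^2}{t^2},\qquad y_k\le R^2 .$$

Induction, followed by the bound $\prod_{j=k+1}^t(1-q/j)\le((k+1)/(t+1))^q$, gives

$$y_t\le\frac{r+\varepsilon R^2}{(q-1)t}+\frac{\beta^2}{2h}+R^2\Big(\frac{k+1}{t+1}\Big)^q .\tag{5}$$

Take $t=n_1\ge(1-h)n$. Because $1/(q-1)\le1/(1-7h)+4\varepsilon/h$, the first term of (5) is at most $(1+\delta/4)r/n+C\varepsilon r/n$. The last term is at most $Cr(\ell/n)^q$, which we bound in two cases.

- If $\varepsilon\le1/16$, then $q\ge7/4$. Since $\ell\le n^{1/3}$, the term is at most $Crn^{-7/6}\le\delta r/(4n)$.
- If $\varepsilon>1/16$, the term is at most $Cr\ell/n\le C\varepsilon^2$, after enlarging $C$.

It remains to treat the complement of $\mathcal E=\mathcal A\cap\{t^*>n_1\}$. Under (P1) alone, $\|\hat\mu_{n_1}-\hat\mu_k\|\le R\log n\le n$. Hence

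$$\|e_{n_1}\|^2\le2\|e_k\|^2+2n^2\le2\sum_{i\le k}\|X_i-\mu\|^2+2n^2.\tag{6}$$

On $\mathcal A$ we have $\|e_k\|^2\le R^2\le n$. Lemma 4.2 now gives $E[\|e_{n_1}\|^2;\mathcal E^c]\le2kMn^{-6}+6n^{-4}$. Using (3), we have proved the following.

**Theorem 4.1.** *Assume* (A1)–(A3), (P1), (P2), *$\sigma=1$ and $n\ge Cr\ell^3$. Then $\Pr(\mathcal E^c)\le2n^{-6}$, and*

$$E[\|e_{n_1}\|^2;\mathcal E]\le\Big(1+\frac\delta2\Big)\frac rn+C\varepsilon\Big(\varepsilon+\Lambda+\frac rn\Big),\qquad E[\|e_{n_1}\|^2;\mathcal E^c]\le\frac{D_n^*}{2n^2}+\frac6{n^4}.$$

## 5. AUTOMATIC SELECTION OF THE ZONE

We seek $B$ satisfying (P1) and (P2), with $\Lambda$ of order $\varepsilon$. Such a zone may reject a small fixed fraction of the correct samples. By symmetry, that causes no bias.

The use of pairwise differences, of a random direction of large variance and of a trace potential comes from the filtering literature [8, 9, 14]. The direction is computed by Oja's recursion [15]. Our additions are the subtraction of a simulated law at successively finer levels, the stopping rule, and the variance bound of Lemma 5.1.

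For $\gamma>0$, put $\bar\gamma=\min(\gamma,1)$ and

$$\nu_\gamma=G-(1-\bar\gamma)G_0=\nu+(\bar\gamma-\bar\varepsilon)G_0,\qquad A_\gamma(B)=\int_{|z|_B\le1}zz^\top d\nu_\gamma .$$

Call $\gamma$ *valid* if $\gamma\ge\bar\varepsilon$. In that case $\nu_\gamma\ge\nu$, the measure $\nu_\gamma$ has mass $\bar\gamma$, and $A_\gamma(B)$ is positive semidefinite and decreases as $B$ increases.

Given a fresh difference $Z\sim G$ and a simulated $\tilde Z\sim G_0$, an unbiased estimate of $A_\gamma(B)$ is

$$H(B)=ZZ^\top\mathbf 1\{|Z|_B\le1\}-(1-\bar\gamma)\tilde Z\tilde Z^\top\mathbf 1\{|\tilde Z|_B\le1\}.$$

### The selection procedure

Start with $B=R^{-2}I$. Pass through the levels $\gamma=\gamma_0,\gamma_0/2,\dots,\gamma_*$, where $\gamma_0$ is the least power of two that is at least $R^2$. At level $\gamma$, put

$$c=\frac{8\gamma}{\tau},\qquad L=2^{16}c,\qquad T=\lceil C_1r\ell^2(\gamma^{-1}+\gamma^{-2})\rceil,\qquad \eta=\frac{20\ell}{TL}.$$

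Here $C_1$ is a large constant depending only on $\tau$. Perform $J=75\ell$ rounds, each consisting of three steps.

1. Draw a standard normal vector $g$. From $T$ fresh copies of $H(B)$, compute $v=(I+\eta H_T)\cdots(I+\eta H_1)g$. Put $u=v/\|v\|$, or let $u$ be any unit vector if $v=0$.
2. For each power of two $s\in(\tau/(4n),1]$, let $\hat\varphi(s)$ be the average of $u^\top H(B+suu^\top)u$ over $T$ further pairs $(Z,\tilde Z)$. The same pairs serve for all $s$. Choose the least $s$ with $\hat\varphi(s)\le2c$.
3. If no such $s$ exists, or if the sum of all values of $s$ chosen so far, including this one, exceeds $\tau$, end the whole selection and keep $B$. Otherwise replace $B$ by $B+suu^\top$.

Step 3 ensures that (P1) always holds.

The last level $\gamma_*$ is the least power of two for which the full schedule needs at most $hn$ samples. A round uses $4T$ samples. Summing geometric series shows that a schedule ending at $\gamma\le1$ needs at most $Cr\ell^3/\gamma^2$ samples, and it needs at least $\gamma^{-2}$. Thus

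$$n^{-1/2}\le\gamma_*\le C\sqrt{r\ell^3/n}.\tag{7}$$

Since $\gamma\le2r/\tau$, a large $C_1$ ensures that $T\ge20\ell$, that is, $\eta L\le1$.

The next lemma is proved in the Appendix. Related bounds for products appear in Refs. [16, 17]. We need one that is relative to the whole spectrum of the mean product, because replacing the trace by $N$ times the largest eigenvalue would lose a factor $N$.

**Lemma 5.1.** *Let $H_1,\dots,H_T$ be independent, identically distributed symmetric matrices with $EH_1=A\succeq0$ and $EH_1^2\preceq\kappa I$. For $\eta>0$, put $W=(I+\eta H_T)\cdots(I+\eta H_1)$. Then, in the Frobenius norm,*

$$E\|W\|_F^2\le e^{T\eta^2\kappa}\operatorname{tr}(I+\eta A)^{2T}.$$

We can now state the main result.

**Theorem 5.1.** *Assume* (A1)–(A3). *There is a constant $C=C(\varepsilon_0,\delta)$ such that, for $n\ge Cr\ell^3$, the GGA with the zone selected above has MSE*

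$$D_n=E\|\hat\mu_{n_1}-\mu\|^2\le(1+\delta)\frac{\operatorname{tr}\Sigma}{n}+C\sigma^2\Big(\varepsilon^2+\varepsilon\sqrt{\frac{r\ell^3}{n}}\Big)+\frac{D_n^*}{n^2}.\tag{8}$$

*If the expectation is restricted to a suitable event of probability at least $1-3n^{-6}$, the last term can be omitted and* (A3) *is not needed.*

*Proof.* We first show that, with probability at least $1-n^{-6}$, every valid level is completed and ends with $\|A_\gamma(B)\|\le L$.

The first level starts with $\|A_\gamma(B)\|\le R^2\le2L$. Since $\nu_{\gamma/2}\le\nu_\gamma$, success at one level gives $\|A_\gamma(B)\|\le2L$ at the start of the next valid level. This bound then persists throughout that level, because $B$ only increases.

*(a) Accuracy of Step 2.* Write $H=H^+-H^-$ for the two terms defining $H$. Then $H^2\preceq2R^2(H^++H^-)$ and $E(H^++H^-)\preceq A_\gamma(B)+4I$. Therefore

$$EH^2\preceq\kappa I,\qquad\kappa=4R^2(L+2).$$

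The same bound holds with $B+suu^\top$ in place of $B$.

Put $\varphi(s)=u^\top A_\gamma(B+suu^\top)u$. Call a round *accurate* if $|\hat\varphi(s)-\varphi(s)|\le c$ at every grid point. The summands of $\hat\varphi(s)$ are bounded by $R^2$ in absolute value and have variance at most $\kappa$. By Bernstein's inequality, each grid point fails with probability at most

$$2\exp\Big(-\frac{Tc^2}{2\kappa+4R^2c/3}\Big).$$

The numerator in the exponent is at least $C_1r\ell^2(\gamma+1)$. The denominator is at most $r(\gamma+1)$ times a constant depending only on $\tau$. For large $C_1$, a round is therefore inaccurate with conditional probability at most $n^{-8}$.

*(b) Accurate rounds at valid levels do not end the selection.* We have $\varphi(1)\le\bar\gamma\le c$, so a suitable $s$ exists. It satisfies $\varphi(s)\le3c$. If it is not the smallest grid point, then also $\varphi(s/2)>c$.

Define $\psi(B)=\int\min(|z|_B^2,1)\,d\nu$. This function increases with $B$ and lies in $[0,\bar\varepsilon]$. The $G_0$-part of $\nu_\gamma$ contributes at most $2\gamma$ to $\varphi(s/2)$. Hence, when $s$ is not the smallest grid point,

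$$\psi(B+suu^\top)-\psi(B)\ge\psi(B+\tfrac s2uu^\top)-\psi(B)\ge\frac s2\big(\varphi(s/2)-2\gamma\big)\ge\frac{sc}4=\frac{2s\gamma}{\tau}.$$

Let $\gamma_v\ge\bar\varepsilon$ be the smallest valid level in the schedule. Such values of $s$ total at most $\tau\bar\varepsilon/(2\gamma_v)\le\tau/2$. The smallest grid point is at most $\tau/(2n)$, and it is chosen at most $n$ times. The sum in Step 3 thus stays at most $\tau$.

*(c) Progress in one round.* Condition on a past in which all earlier rounds were accurate and all earlier levels succeeded. Put

$$A=A_\gamma(B),\qquad f(x)=(1+\eta x)^{2T},\qquad\Phi=\operatorname{tr}f(A),\qquad v_0=(I+\eta A)^Tg,$$

where the exponent $T$ is a power.

We have $T\eta^2\kappa\le3200/(\tau C_1)$, so $e^{T\eta^2\kappa}\le1+2^{-14}$ for large $C_1$. The product in Step 1 has mean $(I+\eta A)^T$ and is independent of $g$. Lemma 5.1 therefore gives

$$E\|v\|^2\le2\Phi,\qquad E\|v-v_0\|^2\le2^{-14}\Phi.\tag{9}$$

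On an accurate round, let $A_+\preceq A$ be the updated matrix. Then $v^\top A_+v\le3c\|v\|^2$, and so

$$v_0^\top A_+v_0\le6c\|v\|^2+4L\|v-v_0\|^2.\tag{10}$$

For fixed $z$, the variable $v_0^\top z$ is centred normal with variance $a(z)=z^\top f(A)z$. Pointwise,

$$a(z)\le a(z)\mathbf 1\{256(v_0^\top z)^2<a(z)\}+256(v_0^\top z)^2,$$

and the indicator has expectation at most $1/16$. Integrate this inequality against $\nu_\gamma$ over the new zone, enlarging the domain to the old zone in the first term on the right. By (9) and (10),

$$E[\operatorname{tr}(A_+f(A));\text{ accurate}]\le\tfrac1{16}\operatorname{tr}(Af(A))+256\,(12c+2^{-12}L)\Phi\le\tfrac14L\Phi.\tag{11}$$

Let $(a_j,u_j)$ be orthonormal eigenpairs of $A_+$. Since $f$ is convex and increasing on $[0,\infty)$,

$$u_j^\top f(A)u_j\ge f(u_j^\top Au_j)\ge f(a_j).$$

(For pure powers, compare Lemma 7 of Ref. [18].) Separating the eigenvalues below and above $L/2$ gives

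$$\operatorname{tr}f(A_+)\le Nf(L/2)+\frac2L\operatorname{tr}(A_+f(A)).$$

With (11), this yields

$$E[\operatorname{tr}f(A_+);\text{ accurate}]\le Nf(L/2)+\tfrac12\Phi.\tag{12}$$

*(d) Completion of a level.* Iterate (12) over the $J$ rounds, starting from $\Phi\le Nf(2L)$. By Markov's inequality, the probability that all rounds are accurate and yet the level ends with $\|A_\gamma(B)\|>L$ is at most

$$2N\frac{f(L/2)}{f(L)}+2^{-J}N\frac{f(2L)}{f(L)}\le2Ne^{-10\ell}+2^{-75\ell}Ne^{40\ell}\le3n^{-10}.$$

Here we used $\eta L\le1$ and $T\eta L=20\ell$. There are at most $n$ levels and $n$ rounds in all, so the total failure probability is at most $n^{-6}$.

*(e) Conclusion.* On success, (P2) holds at the end of level $\gamma_v$ with $\Lambda=2^{19}\gamma_v/\tau$. Later levels need no analysis. They only increase $B$, which preserves (P2), and Step 3 preserves (P1). By (2) and (7),

$$\gamma_v\le\max(\gamma_*,2\bar\varepsilon)\le4\varepsilon+C\sqrt{r\ell^3/n}.$$

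The remaining samples are independent of $B$, so Theorem 4.1 applies conditionally. Its first bound does not use (A3). Since $r/n\le\sqrt{r\ell^3/n}$, that bound proves the last assertion of the theorem.

By (6) and independence, failure of the selection contributes at most

$$n^{-6}(2kM+2n^2)\le D_n^*/(2n^2)+2n^{-4}$$

to the MSE. Adding the contributions and using $8n^{-4}\le\delta r/(2n)$ gives (8). ∎

Comparison of (3) and (8) gives a quantitative form of the inequality sought in Ref. [3].

**Corollary 5.1.** *Under the hypotheses of Theorem 5.1, if $\varepsilon^2\ge r\ell^3/n$ and $\Delta\neq0$, then*

$$D_n/D_n^*\le C\sigma^2/\|\Delta\|^2+n^{-2}.$$

*If $\varepsilon=0$, then $D_n/D_n^*\le1+\delta+n^{-2}$.*

In the first case, the GGA wins as soon as the mean of the mislabeled samples lies more than a fixed multiple of $\sigma$ from $\mu$. That multiple does not depend on $N$.

### Remarks

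(1) For a normal class, every estimator has worst-case MSE at least $\max\{\operatorname{tr}\Sigma/n,\ \varepsilon^2\sigma^2/4\}$. The argument is standard [6]. The first bound follows from $Q=P$ and the minimaxity of the sample mean.

For the second, take class densities $p_0,p_1$ whose means differ by $\varepsilon\sigma$ along a leading eigenvector of $\Sigma$. Their total variation distance is at most $\varepsilon$. Hence $(1-\varepsilon)\max(p_0,p_1)$, completed by a multiple of $p_0$, is a density for the labeled samples under both means.

The last term of (8) is negligible in these examples. The other terms match the lower bound within a factor $O(\ell^{3/2})$. They match it within a constant factor if $\varepsilon^2\ge r\ell^3/n$ or $\varepsilon^2\le r/(n\ell^3)$.

(2) No translation-equivariant rule can satisfy $D_n<D_n^*$ in every case. For a normal class with $\varepsilon=0$, its risk is constant in $\mu$ and hence at least the minimax value $D_n^*$.

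(3) Symmetry can be dropped if the samples are preprocessed, as observed in Ref. [11]. Let $Y$ have any known law with mean zero and finite dispersion, and subtract a simulated copy of $Y$ from each sample. The new samples satisfy (A2) with dispersion $2\Sigma$. Thus (8) holds with its right side multiplied by at most 3.

## 6. IMPLEMENTATION

By (7) there are $O(\ell)$ levels, and hence $O(\ell^2)$ rounds. The matrix $B$ is kept as a multiple of $I$ together with the list of pairs $(s,u)$. Evaluating $|z|_B$ then takes $O(N\ell^2)$ operations.

Step 1 updates one vector, Step 2 updates $O(\ell)$ sums, and stage (ii) holds $O(\ell)$ samples. Altogether the algorithm reads each sample at most once, stores $O(N\ell^2)$ real numbers and performs $O(nN\ell^2)$ arithmetic operations. It also simulates at most $n$ copies of $Y$.

If $n$ is not known in advance, the algorithm can be run on successive blocks of doubling length. The last completed block always contains at least a quarter of the samples seen, and Theorem 5.1 applies to it once it is long enough.

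We assume exact arithmetic. The constants were chosen to keep the proof short and are far too large for small training sets. No numerical experiments are reported.

## 7. CONCLUSION

For a class of known symmetric shape, a guard zone can be selected from the training stream so that the contribution of mislabeling to the error is $O(\varepsilon\sigma)$, given $\tilde O(r/\varepsilon^2)$ samples. The result concerns the mean and requires the shape, including $\Sigma$, to be known. It does not cover the general parameters considered in Ref. [3], or the total-variation contamination of Ref. [8]. We do not determine how far the logarithmic factors can be reduced.

## SUMMARY

The guard zone is learned by comparing differences of training samples with simulated differences from the known class shape. It is narrowed along $O(\ell^2)$ directions, each with its own automatically chosen threshold, and a cap on the total narrowing removes the need to know the mislabeling rate. Under (A1)–(A3) and for $n\ge Cr\ell^3$, the ordinary guard-zone recursion with this zone satisfies the MSE bound (8), in one pass and with storage nearly linear in the number of features.

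## APPENDIX

### Proof of Lemma 4.1

We may assume $\varepsilon>0$. Fix a unit vector $u$. The event $\{|Y|_B\le1/2,\ |u^\top Y|\le2\}$ has probability at least $1-8\tau-1/4\ge1/2$ and is independent of $V$. On this event, $|V|_B\le1/2$ implies

$$|V-Y|_B\le1,\qquad(u^\top V)^2\le2\big(u^\top(V-Y)\big)^2+8.$$

Take expectations conditionally on the event. Using (P2) and the domination stated after (2), we obtain

$$\varepsilon E[(u^\top V)^2;\ |V|_B\le1/2]\le\frac{4\Lambda}{1-\varepsilon}+8\varepsilon\le8(\Lambda+\varepsilon).$$

The Cauchy–Schwarz inequality gives $\varepsilon^2\big(E[u^\top V\,w(V)]\big)^2\le8\varepsilon(\Lambda+\varepsilon)$. ∎

### Proof of Lemma 4.2

Fix $i\le k$. The event $\mathcal A^c$ implies that at most $k/2$ of the $k-1$ samples other than $X_i$ are central. The latter event is independent of $X_i$. By Hoeffding's inequality, its probability is at most $e^{-8(k-1)h^2}\le n^{-6}$. Since $\|e_k\|^2\le\sum_{i\le k}\|X_i-\mu\|^2$, the first two claims follow.

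On $\mathcal A$, every central sample qualifies in stage (ii). Every qualifying sample is within $B$-distance $h/2$ of a central one. Hence $|e_k|_B\le3h/4\le\rho_1$, where $\rho_1=(1-3h)/4$.

Suppose that $x=|e|_B\in[\rho_1,\rho]$. A correct sample is accepted with probability at least $1-h$. Also, $E|Y|_B\le h^2/4$ and $|\xi_t|_B\le1/4$. Therefore

$$\langle e,b(e)\rangle_B\le x\Big[-(1-\varepsilon)(1-h)x+\frac{h^2}4+\frac\varepsilon4\Big]\le\frac x4\big[-(1-2\varepsilon)+4h+h^2\big]\le0.\tag{13}$$

Condition on $X_1,\dots,X_k$ in $\mathcal A$, and consider the martingale

$$\zeta_t=\sum_{k<j\le\min(t,t^*)}\frac2j\langle e_{j-1},\xi_j-b(e_{j-1})\rangle_B.$$

Its $j$th increment is at most $1/(4j)$ in absolute value.

Suppose that $t^*\le n_1$, and let $i<t^*$ be the last index with $|e_i|_B\le\rho_1$. Then

$$|e_{i+1}|_B\le\rho_1+\frac1{4k}\le\rho-\frac h8.$$

Expand $|e_j|_B^2$ for $i+2\le j\le t^*$ and use (13). This gives

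$$\frac h{64}\le|e_{t^*}|_B^2-|e_{i+1}|_B^2\le\zeta_{t^*}-\zeta_{i+1}+\frac1{16k}.$$

Since $1/(16k)\le h/128$, it follows that $\max_t|\zeta_t|\ge h/256$. By the maximal Azuma inequality, this has probability at most $2e^{-kh^2/8192}\le2e^{-8\ell}\le n^{-6}$. ∎

### Proof of Lemma 5.1

Let $\Gamma=I+\eta A$, with eigenvalues $d_1\ge\dots\ge d_N\ge1$. Let $W_t$ be the product of the first $t$ factors, and put $S_t=EW_tW_t^\top$. Then $S_0=I$ and

$$S_t=\Gamma S_{t-1}\Gamma+\eta^2\Theta(S_{t-1}),\qquad\Theta(S)=E[(H_1-A)S(H_1-A)].$$

For $S\succeq0$, let $s_1(S)\ge s_2(S)\ge\cdots$ be its eigenvalues. Define

$$K_j(S)=\sum_{i\le j}s_i(S)=\max\{\operatorname{tr}(\Pi S):\ 0\preceq\Pi\preceq I,\ \operatorname{tr}\Pi\le j\}.$$

The variational form shows that $K_j$ is subadditive.

The map $\Theta$ preserves positive semidefiniteness, is self-adjoint for the trace inner product, and satisfies $\Theta(I)\preceq\kappa I$. For $\Pi$ as above, therefore, $0\preceq\Theta(\Pi)\preceq\kappa I$ and $\operatorname{tr}\Theta(\Pi)\le\kappa j$. It follows that

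$$K_j(\Theta(S))\le\kappa K_j(S).$$

Horn's inequality for the singular values of a product [19] gives, for every $j$,

$$\prod_{i\le j}s_i(\Gamma S\Gamma)\le\prod_{i\le j}d_i^2s_i(S).$$

For non-increasing non-negative sequences, such inequalities for partial products imply the same inequalities for partial sums [19]. Thus

$$K_j(S_t)\le\sum_{i\le j}(d_i^2+\eta^2\kappa)\,s_i(S_{t-1}).$$

The weights $d_i^2+\eta^2\kappa$ are non-increasing in $i$. Summation by parts and induction on $t$ give

$$K_j(S_t)\le\sum_{i\le j}(d_i^2+\eta^2\kappa)^t\qquad\text{for all }j.$$

Take $j=N$ and $t=T$, and use $d_i^2+\eta^2\kappa\le d_i^2e^{\eta^2\kappa}$. ∎
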